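# Dense Communities and the Limits of Random-Order Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian agents on a graph predict a binary ground truth one at a time, in a uniformly random and publicly known order. Each sees the predictions of her earlier neighbors and a symmetric binary signal of fixed accuracy, which she follows when indifferent. We prove that on every graph, the average agent sees only $O(1)$ switches in her neighbors' predictions, in expectation. As a result, every $n$-vertex graph of minimum degree $\delta\ge1$ has error at least $\exp(-O(n/\delta))$. Random graphs of fixed density match this bound up to the constant in the exponent.

For networks whose degrees tend to infinity and lie within a constant factor of one another, we show that density is the only obstacle to robust learning. Such a network learns after every modification of $o(|E|)$ edges if and only if no deletion of $o(|E|)$ edges leaves a constant fraction of the agents in components of size $O(\delta)$. We also show that $G(n,p)$ learns exactly when $1/n\ll p\ll1$, and that a connected vertex- and edge-transitive network of degree $d$ learns exactly when $1\ll d\ll n$.

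## 1 Introduction

A population can hold enough information to settle a question and still get it wrong. In the classical model of sequential learning, everyone observes all earlier decisions, and a few unlucky signals can start a wrong herd that never ends [4, 6]. Restricting observation to a social network may prevent this, but the outcome then depends on who acts first. Drawing the order at random leaves a question about the graph alone: which networks learn?

Guo, Xiong and Gao [10] study this question together with robustness. They show that a network with error $\varepsilon=o(1)$ still learns after $o(1/\varepsilon)$ modifications. They give an unbounded independence number as a necessary condition for learning. They also show that an agent $v$ learns if $\sum_{u\in N(v)}1/\deg(u)\to\infty$, and they ask for stronger characterizations.

These conditions are far apart even on regular graphs. The sum above equals $1$ at every vertex of a regular graph, while the necessary condition admits graphs as dense as $K_{n/2,n/2}$. The robustness guarantee never exceeds $o(d)$ modifications on a $d$-regular graph, which has $nd/2$ edges.

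In this paper we determine exactly which networks with comparable degrees withstand $o(|E|)$ edge modifications. This is the largest possible order of robustness, since an empty graph does not learn.

### 1.1 Our Contributions

All results are in the model of [10], with a fixed signal accuracy $q\in(1/2,1)$.

We begin with a bound that holds on every graph. List the predictions that an agent observes in the order they were made, and count the places where consecutive predictions differ. Averaged over the agents, the expected count is at most $3(1-q)/(2q-1)$, whatever the degrees (Theorem 3.1).

Agents who use their own signals create switches, so there cannot be many of them. This gives our lower bound: a graph of minimum degree $\delta\ge1$ has error at least $\exp(-O(n/\delta))$ (Theorem 3.3). In particular, no network of linear minimum degree learns, however large its independent sets are. The exponent has the right order for $G(n,p)$ with fixed $p\le1/2$ (Proposition 3.4).

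The same bound forces neighbors to agree, and we turn this agreement into learning. Suppose all degrees are at most $\Delta\to\infty$. Suppose also that deleting $o(n\Delta)$ edges cannot leave a constant fraction of the agents in components of size $O(\Delta)$. Then the network learns, and it still learns after any $o(n\Delta)$ edge insertions and deletions (Theorem 4.1). For these networks, this improves the number of edge modifications allowed in [10] by a factor of order at least $n$. When the maximum degree is within a constant factor of the minimum degree, our lower bound shows that the condition is also necessary for such robustness (Theorem 4.2).

Finally, we find the exact learning range for Erdős–Rényi graphs and for connected vertex- and edge-transitive graphs (Corollaries 4.6 and 4.7).

### 1.2 Related Work

*Learning in Random Order:* Bahar et al. [3] showed that suitably unbalanced complete bipartite graphs learn. Arieli, Sandomirskiy and Smorodinsky [1], in a model where the order is not observed, gave a local sufficient condition that asks for many neighbors with disjoint surroundings. They verified it on high-girth expanders, and obtained networks that tolerate the deletion of a constant fraction of the vertices. Further constructions appear in [10]. Our condition needs neither large girth nor expansion of large sets.

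*Random Graphs:* Lu et al. [11] showed that bounded average degree prevents random-order learning, and that $G(n,p)$ learns under a specially chosen order when $1/n\ll p\ll1$. Their Proposition 4 states that random-order learning fails for constant $p$. The new part of Corollary 4.6 is that a random order suffices throughout $1/n\ll p\ll1$.

*Herding Arguments:* The proof of Proposition 4.1 in [10] assumes that an agent with at least two earlier neighbors follows them whenever they are unanimous. If this held, it would give a bound like Theorem 3.3, even with $\sum_v1/(1+\deg v)$ in place of $n/\delta$. However, Chen [9] and Sugano [14] have shown that Bayesian agents need not follow unanimous neighbors. Chen's example uses exactly our signals and tie-breaking rule. Our proof makes no assumption about how an agent reacts to unanimity.

*Agreement and Learning:* The idea that observing two conflicting actions lets a private signal improve welfare goes back at least to Banerjee and Fudenberg [5]. Deducing learning from agreement between nearly independent agents is the strategy of Mossel, Sly and Tamuz [13] for repeated interaction. We control dependence by counting increasing paths, as in [1], and find sparse cuts from level sets of a random walk, as in [12].

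## 2 Setting

A *network* is a sequence $\{G_n\}$ of undirected graphs, where $G_n$ has $n$ vertices and $n$ ranges over an infinite set. We write $N[v]=N(v)\cup\{v\}$, and $\partial U$ for the set of edges with exactly one end in $U$.

The ground truth $\theta\in\{0,1\}$ is uniform. Given $\theta$, each agent $v$ independently receives a signal $\xi_v$ that equals $\theta$ with probability $q\in(1/2,1)$. Put
$$\kappa=2q-1,\qquad \lambda=\frac{q}{1-q}.$$

We generate the order from independent uniform arrival times $\tau_v\in[0,1]$. Everyone knows the graph and the order. We write $u\to v$, and say that $v$ *observes* $u$, if $uv$ is an edge and $\tau_u<\tau_v$. Ancestors and descendants refer to this orientation. Agent $v$ announces the more likely value $a_v$ of $\theta$ given her signal and the predictions she observes. She follows her signal in a tie.

The *learning rate* is $L(G)=\frac1n\sum_v\Pr(a_v=\theta)$, and a network *learns* if $L(G_n)\to1$.

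Call $v$ *responsive* if the probability of $\theta=1$, given only the predictions she observes, lies in $[1-q,q]$. A responsive agent announces her signal. Any other agent ignores it. For fixed arrival times $\tau$, define
$$\varepsilon(v)=\Pr(a_v\ne\theta\mid\tau),\qquad D(u,v)=\Pr(a_u\ne a_v\mid\tau),\qquad r(v)=\Pr(v\text{ is responsive}\mid\tau).$$

We use three elementary facts freely.

- An agent may follow her signal or copy a neighbor. So $\varepsilon(v)\le1-q$, and $\varepsilon(v)\le\varepsilon(u)$ whenever $u\to v$.
- The prediction $a_v$ is determined by the oriented graph on $v$ and her ancestors, together with their signals.
- Flipping all signals flips all predictions. So conditioning on $\theta=1$ does not change the joint law of mistakes, disagreements and responsiveness.

An agent who precedes all her neighbors errs with probability $1-q$. Hence a graph with degrees at most $\Delta$ satisfies
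$$1-L(G)\ge\frac{1-q}{\Delta+1}.\tag{1}$$

The following inequalities are proved in Appendix A.

**Lemma 2.1.** *Fix the arrival times.*

*(a) If $v$ observes distinct agents $u$ and $u'$, then $2\varepsilon(v)\le\varepsilon(u)+\varepsilon(u')-\kappa D(u,u')$.*

*(b) If $\tau_u<\tau_v$, then $(1-q)\,r(v)\le D(u,v)$, whether or not $u$ and $v$ are adjacent.*

*(c) If $u\to v$, then $D(u,v)\le r(v)+(\varepsilon(u)-\varepsilon(v))/\kappa$.*

## 3 Limits of Learning in Dense Networks

### 3.1 Agents See Few Switches

The *record* of an agent $y$ at time $t$ lists the neighbors $u$ with $\tau_u<\min(t,\tau_y)$, in order of arrival. A *switch* is a pair of consecutive entries with different predictions. Let $S_y(t)$ be the number of switches in the record.

By Lemma 2.1(a), an agent gains accuracy when her last two entries disagree. We use a potential to charge every switch to such a gain.

Let $\varepsilon^1_y(t)$ and $\varepsilon^2_y(t)$ be the values of $\varepsilon$ at the last and second-to-last entries of the record, using $1-q$ for a missing entry. Let $D_y(t)$ be the value of $D$ on these two entries, or $0$ if either is missing. Define
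$$\psi_y=\varepsilon^1_y+\varepsilon^2_y-\kappa D_y,\qquad \varphi_y=\varepsilon^1_y+\psi_y.$$
Since $D_y\le\varepsilon_y^1+\varepsilon_y^2$, we have $0\le\varphi_y(t)\le3(1-q)=\varphi_y(0)$. Moreover, every agent $u$ satisfies
$$2\varepsilon(u)\le\psi_u(\tau_u).\tag{2}$$
This is Lemma 2.1(a) if $u$ observes at least two agents. Otherwise it follows from the first elementary fact.

The random order enters through one symmetry. Take an edge $uy$ and let $t=\min(\tau_u,\tau_y)$. Exchanging $\tau_u$ and $\tau_y$ preserves the law of $\tau$ and reverses the edge. It does not change $t$ or anything that happens before $t$, including both records at time $t$. Thus, if $X_y$ denotes $\psi_y$, $\varepsilon^1_y$, or the indicator that the record of $y$ is empty, then for every interval $I$,
$$\mathbb E\sum_{u\to y,\ \tau_u\in I}X_u(\tau_u)=\mathbb E\sum_{u\to y,\ \tau_u\in I}X_y(\tau_u).\tag{3}$$
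Here and below, such sums run over oriented edges.

**Theorem 3.1.** *On every graph, $\sum_y\mathbb E[\varphi_y(t)+\kappa S_y(t)]$ is nonincreasing in $t$. In particular,*
$$\frac1n\sum_y\mathbb E\,S_y(1)\le\frac{3(1-q)}{2q-1}.$$

*Proof.* Fix $\tau$. The quantity $\varphi_y+\kappa\,\mathbb E[S_y\mid\tau]$ changes only when some $u$ with $u\to y$ enters the record of $y$.

Let $D'$ be the new value of $D_y$. Then $\mathbb E[S_y\mid\tau]$ increases by $D'$, and $\varphi_y$ becomes $2\varepsilon(u)+\varepsilon^1_y(\tau_u)-\kappa D'$. By (2), the total change is
$$2\varepsilon(u)-\psi_y(\tau_u)\le\psi_u(\tau_u)-\psi_y(\tau_u).$$
Sum over all $u\to y$ with $\tau_u\in[t,t')$. By (3), the right side has expectation zero, which proves the first claim. The second follows by comparing times $0$ and $1$. ∎

**Corollary 3.2.** *On every graph, $\mathbb E\sum_{u\to y}r(u)\le4n/\kappa$.*

*Proof.* The first entries of the final records contribute at most $n$. Apply Lemma 2.1(b) to every other entry and the entry before it. These entries contribute at most $\sum_y\mathbb E S_y(1)/(1-q)\le3n/\kappa$. ∎

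### 3.2 A Lower Bound from the Minimum Degree

Corollary 3.2 counts each responsive agent once for every agent who observes her. In a dense graph, early agents have many observers, so few of them can reveal a signal.

**Theorem 3.3.** *Every $n$-vertex graph of minimum degree $\delta\ge1$ satisfies*
$$1-L(G)\ge\tfrac18\,\lambda^{-36n/\delta}.$$

*Proof.* Call $u$ *early* if $\tau_u\le1/2$, and let $R$ be the number of early responsive agents. By Chebyshev's inequality, the probability that fewer than $\delta/4$ neighbors of $u$ arrive after time $1/2$ is at most $4/\delta$. So the expected number of early agents with fewer than $\delta/4$ observers is at most $2n/\delta$. Applying Corollary 3.2 to the others gives
$$\mathbb E R\le\frac{2n}{\delta}+\frac4\delta\cdot\frac{4n}{\kappa}\le\frac{18n}{\kappa\delta}.$$

Fix $\tau$, and let $\mu_b$ be the law of the sequence of early predictions given $\theta=b$. Whether an agent is responsive is determined by the preceding predictions. In the chain rule for relative entropy, a responsive agent contributes $\kappa\ln\lambda$ and any other agent contributes $0$. Therefore
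$$\mathrm{KL}(\mu_1\Vert\mu_0)=\kappa\ln\lambda\cdot\mathbb E[R\mid\tau].$$

The Bretagnolle–Huber inequality [8] states that $\mu_1(A)+\mu_0(A^c)\ge\frac12e^{-\mathrm{KL}(\mu_1\Vert\mu_0)}$ for every event $A$. Taking $A=\{a_v=0\}$ gives $\varepsilon(v)\ge\frac14\lambda^{-\kappa\mathbb E[R\mid\tau]}$ for every early $v$.

Let $w$ be twice the fraction of agents who are early, so that $\mathbb Ew=1$ and $w\le2$. Jensen's inequality for the probability measure with density $w$ yields
$$1-L(G)\ge\tfrac18\,\mathbb E\big[w\,\lambda^{-\kappa\mathbb E[R\mid\tau]}\big]\ge\tfrac18\,\lambda^{-\kappa\mathbb E[wR]}\ge\tfrac18\,\lambda^{-36n/\delta}.\qquad∎$$

Only the constant in the exponent can be improved. For fixed $p$, the graph $G(n,p)$ has $n/\delta\to1/p$ in probability, and the following bound is proved in Appendix A.

**Proposition 3.4.** *For fixed $0<p\le1/2$,*
$$\limsup_{n\to\infty}\mathbb E\big[1-L(G(n,p))\big]\le\exp\!\big(-\kappa^2/(32p)\big).$$

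## 4 Characterizing Robust Networks

### 4.1 Shatterable Networks

Theorem 3.3 suggests an attack: cut the network into pieces whose size is comparable to their degree.

**Definition.** Let $\{G_n\}$ have degrees at most $\Delta=\Delta(n)\ge1$. It is *shatterable* (at scale $\Delta$) if there are constants $K,\gamma>0$ with the following property. Along some subsequence, one can delete $o(n\Delta)$ edges from $G_n$ so that at least $\gamma n$ vertices lie in components of size at most $K\Delta$.

If this attack is impossible, then every attack with the same budget fails.

**Theorem 4.1.** *Suppose $\{G_n\}$ has degrees at most $\Delta\to\infty$ and is not shatterable. Then every network obtained from it by $o(n\Delta)$ edge insertions and deletions learns.*

By (1), the $o(1/\varepsilon)$ guarantee of [10] covers at most $o(\Delta)$ modifications of such a network. Combining Theorems 3.3 and 4.1 gives an exact characterization.

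**Theorem 4.2.** *Let $\{G_n\}$ have minimum degree $\delta\ge1$ and maximum degree $\Delta=O(\delta)$. The following are equivalent.*

*(i) Every network obtained from $\{G_n\}$ by $o(|E(G_n)|)$ edge insertions and deletions learns.*

*(ii) $\Delta\to\infty$ and $\{G_n\}$ is not shatterable.*

*Proof.* Since $|E(G_n)|=\Theta(n\Delta)$, Theorem 4.1 shows that (ii) implies (i). If $\Delta$ is bounded along a subsequence, then (i) fails by (1).

Now suppose that $k=o(n\delta)$ deletions shatter the network along a subsequence. After making them, repeatedly choose a vertex of current degree less than $\delta/4$ that has not been chosen before, and delete its remaining edges. Let $Y$ be the set of chosen vertices when the process stops.

The number of additional deletions is $k'\le\delta|Y|/4$. All original edges at $Y$ are gone, so $\delta|Y|\le2(k+k')$. It follows that $|Y|\le4k/\delta=o(n)$ and $k'\le k$.

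At least $(\gamma-o(1))n$ vertices now lie in components of size at most $K\Delta$ and minimum degree at least $\delta/4$. Apply Theorem 3.3 to each of these components. The resulting network has error at least $\frac18(\gamma-o(1))\lambda^{-144K\Delta/\delta}$, which is bounded away from zero. ∎

### 4.2 From Agreement to Learning

The *view* $c_y(t)$ is the prediction of the last entry in the record of $y$ at time $t$, or $\bot$ if the record is empty.

The proof of Theorem 4.1 compares two times. At an early time, views in different parts of the graph are nearly independent given $\theta$. At a suitable later time, views agree across those same parts. Theorem 3.1 lets us choose the two times so that few views change in between. The early views are then both nearly independent and nearly equal, which forces them to be correct.

We need three lemmas, proved in Appendix B. In each, $G$ has degrees at most $\Delta$. The first bounds the total disagreement between adjacent views.

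**Lemma 4.3.**
$$\int_0^1\sum_{uy\in E}\Pr\big(c_u(t)\ne c_y(t),\ \tau_u>t,\ \tau_y>t\big)\,dt\le\frac{4n}{\kappa}.$$

The second says that early mistakes are weakly dependent. All norms are Euclidean.

**Lemma 4.4.** *Let $t=s/\Delta<1$, and let $f_x$ be the indicator of $c_x(t)=1-\theta$. For all nonnegative weights $\pi$,*
$$\operatorname{Var}\Big(\sum_x\pi(x)f_x\Big)\le4se^{3s}\Delta\,\|\pi\|^2.$$

To use it we need well-spread weights, which a random walk supplies. Let $\mathcal L$ be the Laplacian of $G$ and put $P=I-\mathcal L/(2\Delta)$. This matrix is symmetric and stochastic, with spectrum in $[0,1]$. For an integer $m\ge1$, define
$$g_y=P^m\mathbf 1_{N(y)},\qquad \rho_m(G)=\frac1{n\Delta}\sum_y\|g_y\|^2.$$
These vectors satisfy
$$0\le g_y\le1,\qquad\sum_xg_y(x)=\deg(y)\le\Delta,\qquad\sum_yg_y(x)\le\Delta.\tag{4}$$
The third lemma says that a walk which fails to spread exposes small, nearly isolated sets.

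**Lemma 4.5.** *If $\rho_m(G)\ge\rho>0$, then one can delete at most $6n\Delta/(\rho\sqrt m)$ edges so that at least $\rho n/4$ vertices lie in components of size at most $2\Delta/\rho$.*

*Proof of Theorem 4.1.* Let $b_n(\beta)$ be the fraction of vertices of $G_n$ with degree less than $\beta\Delta$. We first claim that
$$\lim_{\beta\to0}\limsup_nb_n(\beta)=0,\qquad\inf_m\limsup_n\rho_m(G_n)=0.\tag{5}$$
If the first statement fails, there are $\gamma>0$ and $n_1<n_2<\cdots$ with $b_{n_j}(1/j)\ge\gamma$. Isolating these low-degree vertices shatters the network. If the second fails, there are $\rho>0$ and $n_1<n_2<\cdots$ with $\rho_j(G_{n_j})\ge\rho$, and Lemma 4.5 shatters it.

It suffices to show that every subsequence has a further subsequence along which the modified network learns. We may therefore assume that
$$F_n(s)=\frac1n\sum_y\mathbb E\,\varphi_y(s/\Delta)$$
converges to a limit $F(s)$ for every positive integer $s$. By Theorem 3.1, $F$ is nonincreasing. So $\eta(s)=F(s)-\inf F$ tends to $0$ as $s\to\infty$.

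Fix $s$ and put $t=s/\Delta$. Define $\zeta(s)=\limsup_n\frac1n\sum_y\Pr(c_y(t)=\bot)$. Since $\Pr(c_y(t)=\bot)\le t+e^{-t\deg(y)}$, the first part of (5) shows that $\zeta(s)\to0$ as $s\to\infty$. Steps 1–3 concern the unmodified graph.

*Step 1: wrong views cause disagreement.* With $f_x$ as in Lemma 4.4, let
$$W_n(s)=\frac1{n\Delta}\sum_y\deg(y)\,\mathbb Ef_y.$$
For any time $t'$, let
$$Q(t')=\frac1{n\Delta}\sum_{y,x}g_y(x)\Pr\big(c_y(t')\ne c_x(t')\big).$$
Put $Z_y=\sum_xg_y(x)f_x/\Delta$. Since $\mathbb Ef_x\le1-q$, we have $\mathbb EZ_y\le(1-q)\deg(y)/\Delta$. Hence
$$\sum_x\frac{g_y(x)}\Delta\Pr(f_y=1,f_x=0)=\mathbb E\Big[f_y\Big(\frac{\deg(y)}\Delta-Z_y\Big)\Big]\ge q\,\frac{\deg(y)}\Delta\,\mathbb Ef_y-\sqrt{\operatorname{Var}Z_y}.$$
Average over $y$, and apply Lemma 4.4 and the Cauchy–Schwarz inequality. This gives
$$q\,W_n(s)\le Q(t)+\sqrt{4se^{3s}\rho_m(G_n)}.\tag{6}$$

*Step 2: views agree at a later time.* Let
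$$C(t')=\frac1{n\Delta}\sum_{uy\in E}\Pr\big(c_u(t')\ne c_y(t')\big).$$
The weights in $Q$ come from walks that first cross an edge, with weight $1/(n\Delta)$ in each direction, and then take $m$ steps according to $P$. If the views at the two ends of a walk differ, it crosses an edge whose ends have different views.

The first step contributes $2C(t')$. Before each later step, every vertex carries weight at most $1/n$, so that step contributes at most $C(t')$. Thus $Q(t')\le(m+2)C(t')$.

Fix a positive integer $T$. For large $n$, Lemma 4.3 gives a time $t'\in[t,t+T/\Delta]$ at which its integrand is at most $4n\Delta/(\kappa T)$. There are at most $n\Delta/2$ edges, and each has an endpoint arriving by time $t'$ with probability at most $2t'$. Therefore
$$Q(t')\le(m+2)\Big(\frac4{\kappa T}+\frac{s+T}\Delta\Big).\tag{7}$$

*Step 3: few views change in between.* A view other than $\bot$ can change only through a switch. By (4), both marginals of the weights in $Q$ are at most $1/n$ at every vertex. Theorem 3.1 now gives
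$$Q(t)\le Q(t')+\frac2n\sum_y\Pr(c_y(t)=\bot)+\frac2\kappa\big(F_n(s)-F_n(s+T)\big).\tag{8}$$

Combine (6)–(8) and let $n\to\infty$. Then let $T\to\infty$, and finally take the infimum over $m$, using (5). We obtain
$$q\limsup_nW_n(s)\le2\zeta(s)+2\eta(s)/\kappa,$$
which tends to $0$ as $s\to\infty$. For every $\beta>0$ we also have $\frac1n\sum_y\mathbb Ef_y\le b_n(\beta)+W_n(s)/\beta$. Together with (5) and $\zeta(s)\to0$, this proves
$$\lim_{s\to\infty}\limsup_n\frac1n\sum_y\Pr\big(c_y(s/\Delta)\ne\theta\big)=0.\tag{9}$$

*Step 4: the modifications act too late.* Let $G_n'$ differ from $G_n$ in $k=o(n\Delta)$ edges. Run both graphs with the same arrival times and signals.

Call $y$ *disturbed* if there are distinct vertices $x_0,\dots,x_j,y$, with $j\ge0$ and $\tau_{x_0}<\dots<\tau_{x_j}<t$, such that the first consecutive pair is a modified edge and all other consecutive pairs are edges of $G_n$. This depends only on $\tau$. The expected number of disturbed vertices is at most
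$$\sum_{j\ge0}2k\Delta^j\frac{t^{j+1}}{(j+1)!}\le\frac{2kse^s}{\Delta}=o(n).$$

Suppose $y$ is not disturbed, and its record in $G_n$ at time $t$ ends with $x$. Then $xy$ is still an edge of $G_n'$. Also, neither $x$ nor any of its ancestors in $G_n$ has a modified edge to an earlier vertex. So $x$ makes the same prediction in both graphs, and in $G_n'$ the agent $y$ does at least as well as $x$. Hence, for every fixed $s$,
$$1-L(G_n')\le\frac1n\sum_y\Pr\big(c_y(s/\Delta)\ne\theta\big)+o(1).$$
The theorem follows from (9). ∎

### 4.3 Random and Symmetric Networks

For two standard families, our bounds determine learning itself, with no modifications involved. The proofs are in Appendix C.

**Corollary 4.6.** *$\mathbb E\,L(G(n,p))\to1$ if and only if $np\to\infty$ and $p\to0$.*

**Corollary 4.7.** *A network of connected, vertex-transitive and edge-transitive graphs of degree $d=d(n)$ learns if and only if $d\to\infty$ and $d=o(n)$. In that case it still learns after any $o(nd)$ edge modifications.*

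For example, hypercubes learn. So do the rook's graphs $K_m\square K_m$, in which every neighborhood is a union of two cliques. Thus the independent sets required in [10] need not occur inside anyone's neighborhood.

For another example, replace each vertex of an $m$-cycle by $k$ nonadjacent copies, where $m,k\to\infty$. This network learns and withstands every modification of $o(|E|)$ edges, although $o(|E|)$ deletions can split it into pieces of size $o(n)$.

In all three examples, any two neighbors of an agent have another common neighbor. Neither the local condition of [1] nor the degree test of [10] applies to them.

## 5 Conclusion

Under a random order, the average agent sees a bounded number of switches on every graph. This limits the information that a dense network reveals. It also creates enough agreement for a network of growing degree to learn whenever it is not shatterable. For networks with comparable degrees, the two consequences together characterize robustness to $o(|E|)$ edge modifications.

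Two questions remain open. Can $n/\delta$ in Theorem 3.3 be replaced by $\sum_v1/(1+\deg v)$? Does the characterization of learning in Corollary 4.7 hold without edge-transitivity? The second question requires an understanding of shatterable networks before they are attacked, which Theorem 4.2 does not provide.

## References

[1] I. Arieli, F. Sandomirskiy, R. Smorodinsky. On social networks that support learning. *EC*, 2021. arXiv:2011.05255.

[2] L. Babai, M. Szegedy. Local expansion of symmetrical graphs. *Combinatorics, Probability and Computing* 1, 1992.

[3] G. Bahar, I. Arieli, R. Smorodinsky, M. Tennenholtz. Multi-issue social learning. *Mathematical Social Sciences* 104, 2020.

[4] A. Banerjee. A simple model of herd behavior. *Quarterly Journal of Economics* 107, 1992.

[5] A. Banerjee, D. Fudenberg. Word-of-mouth learning. *Games and Economic Behavior* 46, 2004.

[6] S. Bikhchandani, D. Hirshleifer, I. Welch. A theory of fads, fashion, custom, and cultural change as informational cascades. *Journal of Political Economy* 100, 1992.

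[7] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[8] J. Bretagnolle, C. Huber. Estimation des densités: risque minimax. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 47, 1979.

[9] X. Chen. Comment on "Bayesian Learning in Social Networks": Social learning with bounded beliefs. arXiv:2612.33492, 2026.

[10] W. Guo, E. Xiong, J. Gao. Robust sequential learning in random order networks. *AAMAS*, 2026. arXiv:2602.08953.

[11] K. Lu, J. Chong, M. Lu, J. Gao. Enabling asymptotic truth learning in a social network. *WINE*, 2024. arXiv:2410.04317.

[12] L. Lovász, M. Simonovits. The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume. *FOCS*, 1990.

[13] E. Mossel, A. Sly, O. Tamuz. Asymptotic learning on Bayesian social networks. *Probability Theory and Related Fields* 158, 2014.

[14] T. Sugano. Social learning on deterministic networks. arXiv:2612.21919, 2026.

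## Appendix A: Proofs for Sections 2 and 3

*Proof of Lemma 2.1.* (a) Agent $v$ could copy $u$ and $u'$ when they agree, and follow her signal otherwise. If $b$ is the probability that both are wrong, this rule errs with probability $b+(1-q)D(u,u')$. Now use $\varepsilon(u)+\varepsilon(u')=2b+D(u,u')$ and the optimality of $a_v$.

(b) Condition on $\theta$ and the signals of all agents before $v$. This determines $a_u$ and whether $v$ is responsive. If she is, she makes each prediction with probability at least $1-q$.

(c) Condition on the predictions that $v$ observes. The conditional error of $a_u$ minus that of $a_v$ is always nonnegative. If $v$ is not responsive and $a_v\ne a_u$, then $a_v$ is correct with conditional probability greater than $q$, so this difference exceeds $\kappa$. Taking expectations gives $\varepsilon(u)-\varepsilon(v)\ge\kappa(D(u,v)-r(v))$. ∎

*Proof of Proposition 3.4.* Number the agents by position, and let $k=\lfloor1/p\rfloor\ge1/(2p)$. Agent $i\le k$ observes nobody with probability $(1-p)^{i-1}\ge1/4$, independently for different $i$. Let $X$ be the number of such agents.

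By Hoeffding's inequality, an agent who observes all of the first $k$ agents has error at most $e^{-\kappa^2X/2}$. Since $1-e^{-\kappa^2/2}\ge\kappa^2/4$,
$$\mathbb E\,e^{-\kappa^2X/2}\le(1-\kappa^2/16)^k\le e^{-\kappa^2/(32p)}.$$

As $p$ is fixed, with probability $1-o(1)$ some agent at a position in $(k,\sqrt n]$ observes all of the first $k$. Let $w$ be the first such agent. Each agent $v$ after position $2\sqrt n$ has, with probability $1-o(1)$, a common neighbor with $w$ at a position in $(\sqrt n,2\sqrt n]$. In that case $\varepsilon(v)\le\varepsilon(w)$. Averaging over $v$ proves the claim. ∎

## Appendix B: Proofs of the Lemmas in Section 4

*Proof of Lemma 4.3.* Let $B$ count the oriented edges $u\to y$ with $c_u(\tau_u)\ne c_y(\tau_u)$. Each such edge falls into at least one of four cases.

1. *$c_y(\tau_u)=\bot$.* This holds for at most one edge per vertex $y$, so for at most $n$ edges.

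2. *$c_u(\tau_u)=\bot$.* By (3) and case 1, this holds for at most $n$ edges in expectation.

3. *$u$ creates a switch in the record of $y$.* By Theorem 3.1, this holds for at most $3n/(2\kappa)$ edges in expectation.

4. *$c_u(\tau_u)\ne\bot$ and $a_u\ne c_u(\tau_u)$.* By Lemma 2.1(c), the expected number of these edges is at most
$$\mathbb E\sum_{u\to y}r(u)+\frac1\kappa\,\mathbb E\sum_{u\to y}\big(\varepsilon^1_u(\tau_u)-\varepsilon(u)\big).$$
The first term is at most $4n/\kappa$ by Corollary 3.2. In the second, (3) lets us replace $\varepsilon^1_u$ by $\varepsilon^1_y$. For each $y$, the sum then telescopes to at most $1-q\le1/2$.

Adding the four bounds gives $\mathbb EB\le2n+6n/\kappa\le8n/\kappa$.

For an edge $uy$, the time $\min(\tau_u,\tau_y)$ has density $2(1-t)$. Given that it equals $t$, the two views at time $t$ have the same joint law as they do given $\tau_u,\tau_y>t$. So the probability that $B$ counts this edge is
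$$\int_0^1\frac2{1-t}\,\Pr\big(c_u(t)\ne c_y(t),\ \tau_u>t,\ \tau_y>t\big)\,dt.$$
Sum over the edges and use $2/(1-t)\ge2$. ∎

*Proof of Lemma 4.4.* We may condition on $\theta=1$. Then $Z=\sum_x\pi(x)f_x$ is a function of the independent pairs $(\tau_v,\xi_v)$. The Efron–Stein inequality [7, Theorem 3.1] gives $\operatorname{Var}Z\le\sum_v\mathbb E(Z-Z_v)^2$ whenever each $Z_v$ is a function of the pairs other than that of $v$. We take $Z_v$ to be the value of $Z$ when $\tau_v$ is reset to $1$.

If $\tau_v<t$, let $A_v$ consist of $v$ and those of its descendants that arrive before $t$. Otherwise let $A_v=\emptyset$. Resetting $\tau_v$ can change $f_x$ only if $x\in N[z]$ for some $z\in A_v$. By Cauchy–Schwarz,
$$(Z-Z_v)^2\le|A_v|\sum_{z\in A_v}\pi(N[z])^2.$$
Therefore
$$\operatorname{Var}Z\le\sum_z\pi(N[z])^2\;\mathbb E\,\#\{(v,z'):z,z'\in A_v\}.$$

Fix $z$. For a pair $(v,z')$ counted here, take directed paths from $v$ to $z$ and from $v$ to $z'$. Let $b$ be the last vertex of the second path that lies on the first. The first path and the part of the second path after $b$ form a tree with three legs, joining $b$ to $v$, $z$ and $z'$.

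There are at most $\Delta^{i+j+k}$ such trees with legs of lengths $i,j,k\ge0$. For a given tree, the probability that all its vertices arrive before $t$, with each leg in the required order, is at most $t^{i+j+k+1}/(i!\,j!\,k!)$. So the expected number of pairs is at most $te^{3s}$.

Finally, Cauchy–Schwarz gives $\sum_z\pi(N[z])^2\le(\Delta+1)^2\|\pi\|^2\le4\Delta^2\|\pi\|^2$, and $t\Delta=s$. ∎

*Proof of Lemma 4.5.* Since $z^{2m}(1-z)\le1/(2m)$ on $[0,1]$,
$$\sum_{xx'\in E}\big(g_y(x)-g_y(x')\big)^2=2\Delta\,\big\langle\mathbf 1_{N(y)},P^{2m}(I-P)\mathbf 1_{N(y)}\big\rangle\le\frac{\Delta^2}m.$$
By (4), we also have $\sum_{xx'\in E}(g_y(x)+g_y(x'))^2\le2\Delta^2$.

Let $h_y=g_y\cdot\max(g_y-\rho/2,0)$. Then $|h_y(x)-h_y(x')|\le|g_y(x)^2-g_y(x')^2|$, so Cauchy–Schwarz gives
$$\sum_{xx'\in E}|h_y(x)-h_y(x')|\le\Delta^2\sqrt{2/m}.$$
By (4), the support of $h_y$ has size at most $2\Delta/\rho$, and $\sum_yh_y(x)\le\Delta$ for each $x$. Since $h_y\ge g_y^2-\rho g_y/2$, we also have $\sum_{y,x}h_y(x)\ge\rho n\Delta/2$.

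We build a vertex set $Y$, starting from $Y=\emptyset$. While $|Y|<\rho n/4$, we have $\sum_y\sum_{x\notin Y}h_y(x)\ge\rho n\Delta/4$. So for some $y$, the level sets $U_a=\{x:h_y(x)>a\}$ satisfy
$$\int_0^1|U_a\setminus Y|\,da\ge\frac{\rho\Delta}4,\qquad\int_0^1|\partial U_a|\,da\le\Delta^2\sqrt{2/m},$$
with boundaries taken in the original graph. As $4\sqrt2<6$, some $a>0$ has $U_a\setminus Y\ne\emptyset$ and
$$|\partial U_a|\le\frac{6\Delta}{\rho\sqrt m}\,|U_a\setminus Y|.$$
Delete $\partial U_a$, add $U_a$ to $Y$, and repeat.

The process stops with $|Y|\ge\rho n/4$, after at most $6n\Delta/(\rho\sqrt m)$ edges have been deleted. Each vertex of $Y$ lies in a set of size at most $2\Delta/\rho$ whose boundary has been deleted. ∎

## Appendix C: Proofs for Random and Symmetric Networks

*Proof of Corollary 4.6.* If $np$ is bounded along a subsequence, a constant fraction of the vertices are isolated in expectation. If $p\ge p_0>0$ along a subsequence, the minimum degree is at least $p_0n/2$ with high probability, and Theorem 3.3 applies. In both cases learning fails.

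Now let $d=np\to\infty$ and $p\to0$. Put $\eta=2p^{1/4}+d^{-1/2}=o(1)$. We claim that the following hold with probability $1-o(1)$, for suitable fixed choices of the $o(\cdot)$ terms:

1. Only $o(n)$ vertices have degree less than $d/2$.
2. Only $o(nd)$ edges meet vertices of degree greater than $2d$.
3. Every set of $u\le\sqrt p\,n$ vertices spans at most $\eta du$ edges.

Each degree has mean $(1-1/n)d$ and variance at most $d$. This gives $\Pr(\deg v<d/2)=O(1/d)$ and $\mathbb E[\deg(v)\mathbf 1_{\deg v>2d}]\le2$. Properties 1 and 2 follow by Markov's inequality.

For property 3, write $x=u/n\le\sqrt p$. The probability that some $u$-set violates it is at most
$$\binom nu\Big(\frac{eu^2p}{2\eta du}\Big)^{\eta du}\le\Big[\frac ex\Big(\frac{ex}{2\eta}\Big)^{\eta d}\Big]^u\le(e\sqrt p)^u.$$
The last step uses $ex/(2\eta)\le\sqrt x$, and $\eta d\ge4$ for large $n$. The sum over $u\ge1$ tends to zero.

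For each large $n$, let $G_n$ have the smallest learning rate among graphs with these three properties. Delete the edges in property 2 to obtain $H_n$, which has degrees at most $\Delta=2d$.

Suppose $\{H_n\}$ were shatterable. By property 1, the vertices in the small components would have total degree $\Omega(nd)$ in $G_n$. Each edge at these vertices is either deleted or inside a small component. Since $K\Delta\le\sqrt p\,n$ for large $n$, properties 2 and 3 bound the number of such edges by $o(nd)$. This is a contradiction.

Theorem 4.1 therefore applies to $\{H_n\}$, and $G_n$ is obtained from $H_n$ by $o(n\Delta)$ insertions. Hence $L(G_n)\to1$, and so $\mathbb E\,L(G(n,p))\to1$. ∎

*Proof of Corollary 4.7.* Necessity follows from (1) and Theorem 3.3. For sufficiency, we show that the network is not shatterable at scale $d$. We average over automorphisms, in the manner of Babai and Szegedy [2].

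Fix a positive integer $K$, and take $n$ large enough that $n\ge2Kd$. The ball of radius $6K$ around a vertex $x$ has at least $2Kd$ vertices. Indeed, either it is the whole graph, or it contains a geodesic of length $6K$ starting at $x$. In the second case, the vertices at distances $0,3,\dots,6K-3$ along the geodesic have disjoint closed neighborhoods inside the ball.

Let $|U|\le Kd$, and let $U'$ be the image of $U$ under a uniformly random automorphism. By the two transitivity assumptions, $\Pr(x\in U')=|U|/n$, and each edge lies in $\partial U'$ with probability $2|\partial U|/(nd)$.

Choose $z$ uniformly and independently from the ball. At least half of the ball always lies outside $U'$. A union bound along a shortest path from $x$ to $z$ gives
$$\frac{|U|}{2n}\le\Pr(x\in U',\ z\notin U')\le6K\cdot\frac{2|\partial U|}{nd}.$$
Thus $|\partial U|\ge d|U|/(24K)$. Placing $\gamma n$ vertices in components of size at most $Kd$ therefore takes at least $\gamma nd/(48K)$ deletions. The network is not shatterable, and Theorem 4.1 completes the proof. ∎
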